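# A Global Error Bound for GAN Inversion and Reverse Engineering of Deceptions on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for gradient-based GAN inversion, and for the reverse engineering of adversarial attacks built on it, require random weights or an assumption on the landscape, such as the error bound of Thaker, Giampouras and Vidal. It has been unclear which data such an assumption can accommodate. We prove that it accommodates all low-dimensional data. Any $N$ points in $\mathbb R^n$ lie in the range of an $O(1)$-Lipschitz generator with $O(\log N\log n)$ latent variables whose ordinary least-squares loss satisfies a *global* error bound for each of these targets. The loss has no spurious stationary points, and subgradient descent converges linearly from every initialization. The same holds for the range of a deep ReLU generator with arbitrary weights, after its latent dimension is multiplied by its depth and by logarithmic factors. The latent dimension and the error bound constant are nearly optimal. As consequences, we determine exactly when the joint error bound for signal and attack can be achieved, and we give a globally convergent alternating algorithm that recovers the signal, the attack and the attack type.

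## 1 Introduction

An adversarial example $x'=x+\delta$ carries information about the attacker who made it. The *Reverse Engineering of Deceptions (RED)* problem asks us to recover the clean signal $x$, the perturbation $\delta$ and the threat model from $x'$ [3]. The first recovery guarantees [2] placed both $x$ and $\delta$ in unions of subspaces. To handle nonlinear data, Thaker, Giampouras and Vidal [1] modeled the signal by a generator $G$ and proposed to solve
$$\min_{z,c}\ \|x'-G(z)-D_ac\|^2+\lambda h(c),\tag{1}$$
where the blocks of the dictionary $D_a$ correspond to attack types and $h$ promotes block sparsity. With no attack, (1) is the GAN inversion problem.

Their linear convergence results assume an *error bound*: along the trajectory, the gradient is at least a fixed multiple of the distance to the solution. They conjecture that this holds for realistic generators, and they leave its verification for non-random networks open.

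**Challenges.** Spurious minima come from the shape of the data. A local minimizer of the distance to $x$ on the range of $G$ produces a local minimizer of the loss under every continuous parametrization of that range. So no choice of weights helps unless the range is enlarged. Enlarging it to its linear span makes the loss convex, but this can take $n$ latent variables and returns us to the subspace model. A smaller enlargement must open an escape route from every trap, and the route opened for one target can trap another.

> *Which data sets lie in the range of a low-dimensional generator that satisfies the error bound?*

In RED, the signal and the attack must also be separated from each other.

> *On such data, can an alternating algorithm recover both, from any initialization?*

**Contributions.** We answer these questions by constructing the enlargement.

- *A benign landscape for arbitrary data.* If the secants of a data set have squared Gaussian width at most $H$, then $O(H\log(en/H))$ latent variables suffice for a global error bound (Theorem 1). This is the Johnson–Lindenstrauss dimension times a logarithm. The set need not be smooth, connected or close to a subspace. In particular, every ReLU generator factors into a mapping network and a synthesis map with a benign landscape (Corollary 2).
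- *Nearly matching lower bounds.* The latent dimension is optimal up to logarithmic factors, and the exponent in the error bound constant is arbitrarily close to optimal (Theorem 4).
- *Global guarantees for RED.* The joint error bound of [1] can be achieved globally if and only if the signal and the attack coefficients are stably identifiable (Theorem 5). For overcomplete dictionaries under a weak incoherence condition, alternating minimization converges linearly and finds the attack type (Theorem 6).

These results construct a new generator for the given data. They do not assert that a pretrained network is benign in its own latent space, which is false in general. The new generator can also be expensive to evaluate, and Section 4.2 shows that this is unavoidable.

## 2 Related Work

**Theoretical analysis of GAN inversion.** Global guarantees are known for networks with Gaussian-like weights [5, 6], including non-expansive ones [7]. Deterministic analyses assume near-isometry together with control of curvature [8, 9]. For general weights, inversion is NP-hard [10] and takes exponential time under standard hypotheses [11].

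**Enlarging the parameter space.** Inversion is empirically easier with several latent codes [13], and in the space $\mathcal W+$ of StyleGAN, which has one code per layer [12]. The CIFAR-10 experiments of [1] use $\mathcal W+$. In training problems, auxiliary parameters can remove bad local minima [14], but they may do so by moving them to infinity [15]. A global error bound excludes this, and it also excludes saddle points.

**Dimension reduction.** The closest earlier construction that we know is due to Cohen, DeVore, Petrova and Wojtaszczyk [17]. They combine the Johnson–Lindenstrauss lemma [16] with Kirszbraun's theorem to obtain low-dimensional Lipschitz encoders and decoders, with no control of the landscape. From terminal embeddings [18, 19] we borrow two devices: matching inner products by a convex program, and correcting a squared distance with one extra coordinate. The variational problem in Lemma 8 is modeled on Minty's proof of Kirszbraun's theorem [20].

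**Reverse engineering of deceptions.** Other work learns to reconstruct perturbations [3] or infers the characteristics of the attacker [4]. We use the dictionary model of [1, 2].

## 3 Problem Formulation

Let $\mathcal M\subset\mathbb R^n$ be a compact set of clean signals with at least two points. Its unit secants are
$$V=\{(x-\tilde x)/\|x-\tilde x\|:\ x\ne\tilde x\in\mathcal M\}.$$
For $H\in[1,n]$, we say that $\mathcal M$ has *complexity at most $H$* if $\mathbb E\sup_{v\in V}\langle g,v\rangle\le\sqrt H$, where $g\sim N(0,I_n)$.

A *generator* is a Lipschitz map $S:\mathbb R^K\to\mathbb R^n$. Its inversion loss for the target $x$ is
$$f_x(\omega)=\tfrac12\|S(\omega)-x\|^2 .$$
We write $\partial$ for Clarke's generalized gradient or Jacobian. The generalized gradient is the convex hull of limits of gradients, and any null set may be ignored in taking these limits. It satisfies $\partial f_x(\omega)=\{J^T(S(\omega)-x):J\in\partial S(\omega)\}$ [22, Theorems 2.5.1 and 2.6.6].

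**Definition (Global error bound).** A generator $S$ satisfies the global error bound on $\mathcal M$ with constant $\mu>0$ if each $x\in\mathcal M$ has a code $\omega_x$ with $S(\omega_x)=x$ and
$$\|g\|\ge\mu\|\omega-\omega_x\|\qquad\text{for all }\omega\in\mathbb R^K,\ g\in\partial f_x(\omega).$$

This is the hypothesis of [1, Theorem 6], required at every point instead of along one trajectory.

For RED we observe $x'=x+\delta$, where $x\in\mathcal M$ and $\delta$ lies in an attack set $\mathcal D$. Without regularization, $\mathcal D=\operatorname{range}(D_a)$. For attacks of a single type, $\mathcal D=\bigcup_b\operatorname{range}(D_a[b])$. This corresponds to taking $h$ in (1) to be the constraint that only one block is active.

> **Algorithm 1 (Alternating RED).** Given $x'$, $S$, $\mathcal D$ and any $\omega^0$, repeat for $t=0,1,2,\dots$
>
> 1. Let $\delta^t$ be a nearest point of $\mathcal D$ to $x'-S(\omega^t)$, found by least squares on each block.
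> 2. Set $\omega^{t+1}=\omega^t-J_t^T\big(S(\omega^t)+\delta^t-x'\big)$ for any $J_t\in\partial S(\omega^t)$.

Throughout, we fix $\gamma\in(0,1/8]$ and put
$$\kappa=(n/H)^{1/2+\gamma}.$$
The positive constants $C_\gamma,c_\gamma$ depend only on $\gamma$, and $C$ is absolute. Their values may change between occurrences.

## 4 Main Results: Theoretical Guarantees for GAN Inversion

### 4.1 A Global Error Bound on Arbitrary Data

**Theorem 1.** *Let $\mathcal M$ have complexity at most $H$. There exist a dimension*
$$K\le C_\gamma H\log(en/H),$$
*a linear map $E:\mathbb R^n\to\mathbb R^K$ and a $C_\gamma$-Lipschitz generator $S:\mathbb R^K\to\mathbb R^n$ with the following properties.*

*(i) $S$ satisfies the global error bound on $\mathcal M$, with $\omega_x=Ex$ and $\mu=1/(2\kappa)$.*

*(ii) For all $x\in\mathcal M$, $x'\in\mathbb R^n$ and $\omega^0\in\mathbb R^K$, the iterates $\omega^{t+1}\in\omega^t-\partial f_{x'}(\omega^t)$ satisfy*
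$$\|\omega^t-Ex\|\le\kappa\big(2^{-t}\|\omega^0-Ex\|+C_\gamma\|x'-x\|\big).$$

All proofs are in the Appendix. For a clean target, (ii) gives relative accuracy $\alpha$ after $O(\log(n/\alpha))$ steps of unit size. No constant depends on the diameter, curvature or separation of the data. The condition in [1] relating $\mu$ to the spectrum of the Hessian is not needed.

The construction splits $\mathbb R^n$ into blocks of geometrically growing dimension and gives each block its own copy of a short code.

- The first block is generated linearly. Its loss is convex and pulls the first copy to the correct value.
- Each later block uses a nonlinear decoder, whose loss may have many local minima. One spare output coordinate adds a nonnegative term that cancels these irregularities once the previous copy is correct.
- This term also exerts a force on the previous copy. The main step of the proof is to find a decoder for which that force is small.

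Each block can then steer a block that is larger by a constant factor, and logarithmically many blocks fill $\mathbb R^n$. The resulting latent space resembles $\mathcal W+$: it has one code per scale, and the codes agree on clean data.

**Corollary 2.** *The conclusions of Theorem 1 hold in the following cases.*

*(i) $\mathcal M=G(\mathcal Z)$, where $\mathcal Z\subset\mathbb R^d$ is compact and $G$ is a ReLU or leaky ReLU network with $L$ layers of width at most $W$ and arbitrary weights and biases. Here $K\le C_\gamma\, dL\log(W+1)\log(en)$, and $G=S\circ(EG)$ on $\mathcal Z$.*

*(ii) $\mathcal M$ is any set of $N$ points. Here $K\le C_\gamma\log N\log(en)$, and $S$ is evaluated by solving $O(\log n)$ convex quadratic programs of size polynomial in $N$ and $n$.*

In (i), the mapping network $EG$ followed by $S$ generates exactly the same samples as $G$. A Lipschitz generator with any other activation is covered to arbitrary accuracy by applying (ii) to a net of its range and using Theorem 1(ii).

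The map $S$ can also be replaced by a network with a smooth activation, as required in [1, Assumption 1].

**Corollary 3.** *Let $\sigma$ be smooth and not a polynomial, and let $R,\alpha>0$. In Theorem 1, there is a network $\hat S(\omega)=W_2\sigma(W_1\omega+b)$ on $\mathbb R^K$ with the following property. For all $x\in\mathcal M$ and $\|\omega^0\|\le R$, its loss $\hat f_x$ and its unit-step gradient descent iterates satisfy*
$$\|\nabla\hat f_x(\omega^0)\|\ge\frac{\|\omega^0-Ex\|}{2\kappa}-\alpha,\qquad \|\hat S(\omega^t)-x\|\le C_\gamma\kappa2^{-t}\|\omega^0-Ex\|+\alpha .$$

### 4.2 Lower Bounds

**Theorem 4.** *Suppose that a $\Lambda$-Lipschitz generator $S:\mathbb R^K\to\mathbb R^n$ satisfies the global error bound on $\mathcal M$ with constant $\mu$.*

*(i) If $K\le n$ and a random point of $\mathcal M$ has covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, then*
$$\mu^2\sum_{i\le n}\lambda_i\le\Lambda^4\sum_{i\le K}\lambda_i .$$

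*(ii) If $\mathcal M$ contains $N$ points whose largest and smallest pairwise distances have ratio $\Delta$, then*
$$K\ge\frac{\log N}{\log(1+2\Delta\Lambda^2/\mu)} .$$

By (i), a dimension-free value of $\mu/\Lambda^2$ forces a constant fraction of the variance into a $K$-dimensional subspace. For $\mathcal M=\{\pm e_1,\dots,\pm e_n\}$, which has complexity $O(\log n)$, we get $\mu\le\Lambda^2\sqrt{K/n}$. Thus the exponent $1/2+\gamma$ in Theorem 1 cannot be replaced by any exponent below $1/2$.

By (ii), when $\Delta$ and $\Lambda^2/\mu$ are polynomial in $n$, *every* set of $N$ points needs $K=\Omega(\log N/\log n)$. Corollary 2 is within a factor $O(\log^2n)$ of this. For a ball in an $H$-dimensional subspace, $K\ge H$, and the gap is a single logarithm.

Finally, if pseudorandom generators secure against polynomial-size circuits exist, then $S$ cannot always have size polynomial in that of $G$. To see this, let $\mathcal M\subset\{\pm1\}^n$ be the outputs of such a generator with seed length $\sqrt n$, so that $K=O(\sqrt n\log n)$. The test $\|S(Ex)-x\|<1/2$ accepts all of $\mathcal M$. Distinct accepted strings have codes at distance at least $1/C_\gamma$, and our construction has $\|E\|\le\sqrt n$. By a volume bound, the test accepts only $2^{o(n)}$ strings. A small circuit for $S$ would therefore break pseudorandomness.

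## 5 Convergence Analysis of the RED Problem

### 5.1 RED without Regularization

Let $x'=x+D_ac^*$ and $F(\omega,c)=\frac12\|x'-S(\omega)-D_ac\|^2$. The global form of [1, Assumption 2] is
$$\|g_\omega\|^2+\|g_c\|^2\ge\mu^2\big(\|\omega-\omega_x\|^2+\|c-c^*\|^2\big),\tag{2}$$
for all $x\in\mathcal M$, all $c^*,\omega,c$ and all $(g_\omega,g_c)\in\partial F(\omega,c)$, where $S(\omega_x)=x$.

Let $P$ be the orthogonal projection onto $\operatorname{range}(D_a)$, and set
$$\theta=\inf_{v\in V}\|(I-P)v\|,\qquad \sigma_a=\min\Big\{1,\ \min_{\|c\|=1}\|D_ac\|\Big\}.$$
These two numbers are positive exactly when $(x,c^*)$ is a Lipschitz function of $x'$.

**Theorem 5.** *A generator satisfying (2) for some $\mu>0$ exists if and only if $\theta>0$ and $\sigma_a>0$. In that case, if $\mathcal M$ has complexity at most $H$, there is a $(C_\gamma/\theta)$-Lipschitz one with*
$$K\le C_\gamma\theta^{-2}H\log(en/H),\qquad \mu=c_\gamma\theta^2\sigma_a^2/\kappa .$$
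*For this generator, Algorithm 1 with $\mathcal D=\operatorname{range}(D_a)$ satisfies*
$$\|\omega^t-\omega_x\|\le\kappa2^{-t}\|\omega^0-\omega_x\|$$
*from every initialization.*

So the error bound places no restriction on the data beyond stable identifiability. It does exclude overcomplete dictionaries, for which we need block sparsity.

### 5.2 RED with a Block-Sparse Attack

Let $D_a$ have $q$ blocks, each of rank at most $s$, and let $\mathcal D$ be the union of their ranges. We make no assumption on the conditioning of the blocks or the angles between them. Define the coherence between signals and attacks by
$$\nu=\sup\{|\langle u,v\rangle|:\ u\in V,\ v\in\mathcal D-\mathcal D,\ \|v\|=1\}.$$

**Theorem 6.** *Let $\mathcal M$ have complexity at most $H$, where $H\ge s+\log q$. Suppose that $n\ge C_\gamma H$ and $\nu\le c_\gamma(H/n)^\gamma$. Then the generator in Theorem 1 can be chosen so that, for all $x\in\mathcal M$, $\delta\in\mathcal D$ and $\omega^0$, Algorithm 1 satisfies*
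$$\|S(\omega^t)-x\|+\|\delta^t-\delta\|\le C_\gamma\,\kappa\,(3/4)^t\,\|\omega^0-Ex\| .$$
*Once this bound is smaller than the distance from $\delta$ to every block range that does not contain it, step 1 selects a block whose range contains $\delta$.*

A randomly rotated dictionary has $\nu=O(\sqrt{H/n})$. The theorem tolerates much larger coherence, because $\gamma$ can be arbitrarily small.

### 5.3 Comparison to Existing Approaches

The recovery guarantees of [2] are restricted to unions of subspaces. Those of [1] allow nonlinear data but assume a benign landscape, and their regularized result gives convergence of objective values. Theorems 5 and 6 allow nonlinear data, construct the landscape, and recover the signal and the attack themselves. Compared with [5–9], Theorem 1 makes no assumption on the weights or curvature of the network that produced the data. The price is that optimization takes place in a new latent space.

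## 6 Conclusion

Every low-dimensional data set lies in the range of a low-dimensional generator whose inversion loss satisfies a global error bound. The geometry of the data is therefore no obstruction to globally convergent GAN inversion. Two questions remain open. We do not know whether the factor $\log(en/H)$ is necessary. We also do not know whether trained multiscale generators exploit a mechanism like the one constructed here.

## A Proofs for Theoretical Results

### A.1 Proof of Theorem 1: The Global Error Bound

Fix the parameters
$$\Gamma=\lceil400^{1/\gamma}\rceil,\qquad \bar\Gamma=2\Gamma^2,\qquad \tau=10^{-5}/\bar\Gamma,\qquad \epsilon=(\tau/21)^2,\qquad k=\lceil C_0H/\epsilon^2\rceil,$$
where $C_0$ is a large absolute constant. If $n\le(\Gamma+1)k$, take $S$ and $E$ to be the identity.

Otherwise, let $m\ge1$ be the largest integer with $k+\sum_{j=1}^m(\Gamma^jk+1)\le n$. Put $n_j=\Gamma^jk$ for $0\le j<m$, and choose $n_m$ so that $n_0+\sum_{j=1}^m(n_j+1)=n$. With $a_j=n_j/n$, we have
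$$\Gamma\le a_j/a_{j-1}\le\bar\Gamma,\qquad \sum_ja_j\le1,\qquad 400^m\le a_0^{-\gamma}.\tag{3}$$

Divide the rows of an orthogonal matrix $U\in\mathbb R^{n\times n}$ into a block $\sqrt{a_0}A_0$ followed by pairs $\sqrt{a_j}A_j,\ \sqrt{a_j}\ell_j$ for $1\le j\le m$. Here $A_j$ has $n_j$ rows and $\ell_j$ is a single row. Write $A=A_0$ and $\ell_0=0$.

**Lemma 7 (Choice of blocks).** *Let $V'$ be a symmetric set of unit vectors with $\mathbb E\sup_{v\in V'}\langle g,v\rangle\le5\sqrt H$. There is a choice of $U$ such that, for all $j$ and all $u,v\in V'$,*
$$|\langle A_ju,A_jv\rangle-\langle u,v\rangle|+|\ell_jv|\le\epsilon_j:=\tfrac\epsilon4(a_0/a_j)^{1/4}.$$

*Proof.* We use the following standard estimate, which is [23, Theorem 5.5] combined with the majorizing measure theorem. Let $\Xi$ be an $r\times n$ standard Gaussian matrix, let $T$ lie in the ball of radius 2, and let $w=\mathbb E\sup_{t\in T}|\langle g,t\rangle|$. Then
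$$\mathbb E\sup_{t\in T}\big|r^{-1}\|\Xi t\|^2-\|t\|^2\big|\le C\big(w/\sqrt r+w^2/r\big).$$
Taking $T=V'+V'$ and polarizing, we obtain for $r\ge H$
$$\mathbb E\sup_{u,v\in V'}|u^T(r^{-1}\Xi^T\Xi-I)v|\le C\sqrt{H/r}.$$

Write $\Xi=(\Xi\Xi^T)^{1/2}O$. The matrix $O$ is a uniformly random orthonormal frame and is independent of $\Xi\Xi^T$, so $\mathbb E[\Xi^T\Xi\mid O]=nO^TO$. By Jensen's inequality, the same bound holds with $(n/r)O^TO$ in place of $r^{-1}\Xi^T\Xi$.

Now draw $U$ uniformly. We also have $\mathbb E\sup_{v}|\ell_jv|\le C\sqrt{H/n_j}$. Hence the supremum $Z_j$ of the left side in the lemma satisfies $\mathbb EZ_j\le C\sqrt{H/n_j}$. Therefore
$$\mathbb E\sum_j\frac{Z_j}{\epsilon_j}\le\frac C\epsilon\sqrt{\frac Hk}\sum_j\Gamma^{-j/4}\le1$$
when $C_0$ is large, and some $U$ has $Z_j\le\epsilon_j$ for all $j$. ∎

Apply the lemma with any admissible $V'\supseteq V$. Fix $j\ge1$, and write $B=A_j$, $\ell=\ell_j$ and
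$$Q(u,v)=\langle Bu,Bv\rangle-\langle Au,Av\rangle .$$
For $u,v\in\mathcal M-\mathcal M$, Lemma 7 gives
$$\|u\|^2\le2\|Au\|^2,\qquad |Q(u,v)|\le\epsilon\|Au\|\|Av\|,\qquad|\ell u|\le\epsilon\|Au\|.\tag{4}$$

On the span of $\mathcal M-\mathcal M$, let $\|\cdot\|_\circ$ be the norm whose unit ball is the closed convex hull of the vectors $u/\|Au\|$, for nonzero $u\in\mathcal M-\mathcal M$. Then
$$\|x-\tilde x\|_\circ\le\|A(x-\tilde x)\|\ \text{ on }\mathcal M,\qquad |Q(u,v)|\le\epsilon\|u\|_\circ\|v\|_\circ\ \text{ on the span}.\tag{5}$$

The next lemma constructs the decoder. Its loss differs from a convex quadratic by a term that may be rough in the code $w$ but varies slowly with the target $x$.

**Lemma 8 (Decoder).** *There is a $7$-Lipschitz map $Y:\mathbb R^k\to\mathbb R^{n_j}$ such that the defect*
$$e(w,x)=\|w-Ax\|^2-\|Y(w)-Bx\|^2$$
*has the following properties for all $w\in\mathbb R^k$ and $x,\tilde x\in\mathcal M$.*

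*(a) $e(w,x)\ge-\tau\|w-Ax\|^2$. In particular, $Y(Ax)=Bx$.*

*(b) $|e(w,x)-e(w,\tilde x)|\le\tau\|A(x-\tilde x)\|\,\big(\|w-Ax\|+\|w-A\tilde x\|\big)$.*

*(c) $Y(w)=By$ for some $y$ with $\|y-x\|_\circ\le(3+2/\sqrt\epsilon)\|w-Ax\|$.*

*Proof.* Write $[u,v]=\frac12(\langle Au,Av\rangle+\langle Bu,Bv\rangle)$ and $r=\|w-Ax\|$.

*Step 1: a local average.* For a probability measure $\pi$ on $\mathcal M$ with mean $\bar x$, let
$$\Phi_w(\pi)=\mathbb E_\pi\|AX-w\|^2-\tfrac12\mathbb E_\pi[X-\bar x,X-\bar x].$$
A minimizer exists by compactness. Choose one, and call its mean $\bar x(w)$.

If $X'$ is an independent copy of $X$, then (4) gives
$$\mathbb E[X-\bar x,X-\bar x]=\tfrac12\mathbb E[X-X',X-X']\le\tfrac34\mathbb E\|A(X-X')\|^2\le\tfrac32\mathbb E\|AX-w\|^2 .$$
Thus $\Phi_w(\pi)\ge\frac14\mathbb E\|AX-w\|^2$. The point mass at $x$ has value $r^2$, so the minimizer has $\mathbb E\|AX-w\|^2\le4r^2$. By Jensen's inequality and (5), for every $x\in\mathcal M$,
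$$\|w-A\bar x(w)\|\le2r,\qquad\|\bar x(w)-x\|_\circ\le3r.\tag{6}$$

The functional $\Phi_w$ is the sum of $\frac12[\bar x,\bar x]-2\langle A\bar x,w\rangle+\|w\|^2$ and a linear function of $\pi$ that does not depend on $w$. Add the first-order optimality conditions at $w$ and $\tilde w$. With $\Delta=\bar x(w)-\bar x(\tilde w)$, this gives $[\Delta,\Delta]\le2\langle A\Delta,w-\tilde w\rangle$. Hence
$$\|A\Delta\|\le4\|w-\tilde w\|,\qquad\|B\Delta\|\le2\|w-\tilde w\|.\tag{7}$$

*Step 2: lifting the residual.* For $u\in\mathbb R^k$, let $b=b(u)$ minimize
$$\tfrac12[b,b]-\langle u,Ab\rangle+\tfrac\epsilon4\|b\|_\circ^2$$
over the span. The linear form $\varphi(v)=\langle u,Av\rangle-[b,v]$ is a subgradient of $\frac\epsilon4\|\cdot\|_\circ^2$ at $b$. So
$$\varphi(b)=\tfrac\epsilon2\|b\|_\circ^2,\qquad|\varphi(v)|\le\tfrac\epsilon2\|b\|_\circ\|v\|_\circ .$$
The equality rearranges to
$$\|Bb\|^2+\epsilon\|b\|_\circ^2=\|u\|^2-\|u-Ab\|^2\le\|u\|^2.\tag{8}$$
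Put $R(v)=\langle u,Av\rangle-\langle Bb,Bv\rangle=\varphi(v)-\frac12Q(b,v)$. By (5) and (8),
$$|R(v)|\le\epsilon\|b\|_\circ\|v\|_\circ\le\sqrt\epsilon\,\|u\|\|v\|_\circ.\tag{9}$$

For $\Delta=b(u)-b(\tilde u)$, monotonicity of subgradients gives $[\Delta,\Delta]\le\langle A\Delta,u-\tilde u\rangle$. Consequently
$$\|B\Delta\|^2\le2\langle A\Delta,u-\tilde u\rangle-\|A\Delta\|^2\le\|u-\tilde u\|^2.\tag{10}$$

*Step 3: the decoder.* Set
$$u=w-A\bar x(w),\qquad y=\bar x(w)+b(u),\qquad Y(w)=By.$$
By (7), $B\bar x(w)$ is 2-Lipschitz and $u$ is 5-Lipschitz in $w$. With (10), $Y$ is 7-Lipschitz. Property (c) follows from (6) and (8).

Let $p=\bar x(w)-x$. Then $w-Ax=u+Ap$ and $Y(w)-Bx=Bb+Bp$, so
$$e(w,x)=\big(\|u\|^2-\|Bb\|^2\big)+2R(p)-Q(p,p).$$
The first term is nonnegative and does not depend on $x$. By (5), (6) and (9),
$$e(w,x)\ge-(12\sqrt\epsilon+9\epsilon)r^2\ge-\tau r^2,$$
which is (a).

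Define $\tilde p$ and $\tilde r$ from $\tilde x$ in the same way. Then
$$e(w,x)-e(w,\tilde x)=2R(\tilde x-x)-Q(\tilde x-x,\,p+\tilde p).$$
By (6), $\|u\|\le r+\tilde r$ and $\|p+\tilde p\|_\circ\le3(r+\tilde r)$. The difference is therefore at most $(2\sqrt\epsilon+3\epsilon)(r+\tilde r)\|A(x-\tilde x)\|$ in absolute value. This proves (b). ∎

We now cancel the defect, using a second code $w'$ as a guess for the target.

**Lemma 9 (One block).** *There is a $C_\gamma$-Lipschitz map $T:\mathbb R^k\times\mathbb R^k\to\mathbb R^{n_j+1}$ with the following properties for every $x\in\mathcal M$. First, $T(Ax,Ax)=(Bx,\ell x)$. Second, let*
$$\psi(w,w')=\tfrac12\|T(w,w')-(Bx,\ell x)\|^2,\qquad r=\|w-Ax\|,\qquad r'=\|w'-Ax\|.$$
*Then, almost everywhere,*
$$\|\nabla_w\psi-(w-Ax)\|\le3\tau r+100r',\qquad\|\nabla_{w'}\psi\|\le25\tau(r+r').$$

*Proof.* *The map.* For $\xi\in\mathcal M$, define functions of $(w,w')$ by
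$$s_\xi=\|w-A\xi\|+2\|w'-A\xi\|,\qquad h_\xi=e(w,\xi)+2\tau s_\xi^2,\qquad h=\min_{\xi\in\mathcal M}h_\xi .$$
By Lemma 8(a), $h_\xi\ge\tau s_\xi^2$. Since $Y$ is 7-Lipschitz and $Y(A\xi)=B\xi$, we have
$$\|\nabla h_\xi\|\le(2+98+4\sqrt5\,\tau)s_\xi\le110s_\xi$$
almost everywhere. Thus each $\sqrt{h_\xi}$ is $55/\sqrt\tau$-Lipschitz, and so is $\rho=\sqrt h$. Also $\rho(Ax,Ax)=0$.

By (4), the function $\hat\ell(w)=\min_{\xi\in\mathcal M}(\ell\xi+\epsilon\|w-A\xi\|)$ is $\epsilon$-Lipschitz and satisfies $\hat\ell(Ax)=\ell x$. Define
$$T(w,w')=\big(Y(w),\ \hat\ell(w)+\rho(w,w')\big).$$
This map is $C_\gamma$-Lipschitz and takes the required value at $(Ax,Ax)$.

*Locating the minimizer.* Let $\xi$ attain the minimum defining $h$ at $(w,w')$, and put $t=\|A(\xi-x)\|$. From $h_\xi\le h_x$ and Lemma 8(b),
$$2\tau(s_\xi^2-s_x^2)\le\tau t(s_\xi+s_x).$$
Hence $s_\xi\le s_x+t/2$. On the other hand, the triangle inequality gives
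$$s_\xi\ge(r-t)+2(t-r')=s_x+t-4r'.$$
Together, these imply
$$t\le8r',\qquad s_\xi\le r+6r'.\tag{11}$$

*The gradients.* Consider a point where $Y$, $\hat\ell$ and $\rho$ are differentiable. The function $h-e(\cdot,\xi)$ lies below $2\tau s_\xi^2$ everywhere and equals it at this point. Comparing directional derivatives, its gradient $(g,g')$ satisfies
$$\|g\|\le4\tau s_\xi,\qquad\|g'\|\le8\tau s_\xi .$$
Let $J$ be the Jacobian of $Y$ at $w$, and let $\phi=\frac12(\|Y(w)-Bx\|^2+h)$. Since
$$\nabla_we(w,\xi)=2(w-A\xi)-2J^T(Y(w)-B\xi),$$
we obtain
$$\nabla_w\phi-(w-Ax)=(J^TB-A)(\xi-x)+g/2,\qquad\nabla_{w'}\phi=g'/2.$$
By (4) and (11), $\|(J^TB-A)(\xi-x)\|\le(7\sqrt2+1)t\le88r'$. Therefore
$$\|\nabla_w\phi-(w-Ax)\|\le88r'+2\tau(r+6r'),\qquad\|\nabla_{w'}\phi\|\le4\tau(r+6r').$$

Finally, $\psi=\phi+\beta\rho+\beta^2/2$, where $\beta=\hat\ell(w)-\ell x$. We have $|\beta|\le\epsilon r$ and $\rho\le55(r+r')/\sqrt\tau$. So the gradient of $\beta\rho+\beta^2/2$ has norm at most
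$$(110\epsilon/\sqrt\tau+\epsilon^2)(r+r')\le\tau(r+r').$$
Adding this to the bounds for $\phi$ proves the lemma. ∎

*Proof of Theorem 1.* Let $T_j$ be the map of Lemma 9 for block $j$, and let $\psi_j$ be its loss. Set
$$K=(m+1)k\le C_\gamma H\log(en/H).$$
Write $\omega=(\omega_0,\dots,\omega_m)$ and $w_j=\omega_j/\sqrt{a_j}$, and define
$$S(\omega)=U^T\big(\sqrt{a_0}\,w_0,\ \sqrt{a_1}\,T_1(w_1,w_0),\ \dots,\ \sqrt{a_m}\,T_m(w_m,w_{m-1})\big),$$
$$Ex=(\sqrt{a_0}Ax,\dots,\sqrt{a_m}Ax).$$
Then $S(Ex)=x$ on $\mathcal M$. Since $a_j\le\bar\Gamma a_{j-1}$, the map $S$ is $\Lambda$-Lipschitz with $\Lambda\le C_\gamma$.

Introduce the norm
$$\|\omega\|_\star=\max_j\ 400^{-j}\|\omega_j\|/\sqrt{a_j}.$$
By (3),
$$a_0^\gamma\|\omega\|\le\|\omega\|_\star\le a_0^{-1/2}\|\omega\|,\qquad a_0^{-1/2-\gamma}\le\kappa.\tag{12}$$

Fix $x\in\mathcal M$, and let $r_j=\|w_j-Ax\|$, with $r_{-1}=r_{m+1}=0$. Because $U$ is orthogonal,
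$$f_x(\omega)=\tfrac12a_0r_0^2+\sum_{j=1}^ma_j\psi_j(w_j,w_{j-1}).$$
Block $j$ of $\omega-\nabla f_x(\omega)-Ex$, divided by $\sqrt{a_j}$, equals $w_j-Ax-a_j^{-1}\nabla_{w_j}f_x$. Only the terms with indices $j$ and $j+1$ depend on $w_j$. By Lemma 9, the norm of this vector is almost everywhere at most
$$100r_{j-1}+3\tau r_j+25\tau\bar\Gamma(r_j+r_{j+1}).$$
Now use $r_i\le400^i\|\omega-Ex\|_\star$ and $\frac14+3\tau+25\cdot401\,\tau\bar\Gamma\le\frac12$. For $g=\nabla f_x(\omega)$, we obtain
$$\|\omega-g-Ex\|_\star\le\tfrac12\|\omega-Ex\|_\star.\tag{13}$$
This inequality is preserved by limits and by convex combinations of $g$. It therefore holds for every $\omega$ and every $g\in\partial f_x(\omega)$.

By (13), $\|g\|_\star\ge\frac12\|\omega-Ex\|_\star$, and (12) gives (i).

For (ii), every element of $\partial f_{x'}(\omega)$ has the form $g-J^T(x'-x)$, with $g\in\partial f_x(\omega)$ and $\|J\|\le\Lambda$. Hence
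$$\|\omega^{t+1}-Ex\|_\star\le\tfrac12\|\omega^t-Ex\|_\star+\Lambda a_0^{-1/2}\|x'-x\|.$$
Iterating and applying (12) gives (ii). ∎

### A.2 Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* By Gaussian concentration, the unit vectors in a union of $p$ subspaces of dimension at most $s$ have Gaussian width at most
$$\sqrt s+\sqrt{2\log p}.\tag{14}$$

For (i), we count linear regions as in [21]. Each layer cuts a region of $\mathbb R^d$ by at most $W$ hyperplanes, and hence into at most $(W+1)^d$ pieces. The secants therefore lie in $(W+1)^{2dL}$ subspaces of dimension at most $2d+1$. By (14), the complexity is $O(dL\log(W+1))$.

For (ii), the secants lie on at most $N^2$ lines, so the complexity is $O(\log N)$. Step 1 of Lemma 8 is a convex quadratic program in the $N$ weights of $\pi$. Step 2 is one in at most $N^2$ nonnegative coefficients of secants. The minima in Lemma 9 range over $N$ points. ∎

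*Proof of Corollary 3.* Let $S_\eta$ be a mollification of $S$ at radius $\eta$. The gradient of its loss at $\omega$ is an average of the vectors $J(\omega')^T(S_\eta(\omega)-x)$ over $\|\omega'-\omega\|\le\eta$, where $J$ is the Jacobian of $S$. Each of these is within $2\Lambda^2\eta$ of $\nabla f_x(\omega')$. Thus (13) holds for $S_\eta$, with an additive error that tends to zero uniformly as $\eta\to0$.

One-hidden-layer networks with a smooth non-polynomial activation are dense in $C^1$ on compact sets [24, Theorem 4.1]. So on any compact set $\Omega$, and for any $\alpha'>0$, there is a network $\hat S$ within $\alpha'$ of $S$ that satisfies (13) with additive error $\alpha'$ for all $x\in\mathcal M$.

Choose $R'\ge1$ so that $\|\omega^0-Ex\|_\star\le R'$ for all admissible $\omega^0$ and $x$. Let $\Omega$ be the closed $R'$-neighborhood of $E\mathcal M$ in the norm $\|\cdot\|_\star$. If $\alpha'\le1/2$, the iterates stay in $\Omega$, and
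$$\|\omega^t-Ex\|_\star\le2^{-t}\|\omega^0-Ex\|_\star+2\alpha'.$$
Also $\|\nabla\hat f_x(\omega^0)\|_\star\ge\frac12\|\omega^0-Ex\|_\star-\alpha'$. Both claims follow from (12) when $\alpha'$ is small enough. ∎

### A.3 Proof of Theorem 4: Lower Bounds

(i) Let the random point $X$ have mean $\bar x$ and covariance $\Sigma$. The function $f_{\bar x}$ is nonnegative and locally Lipschitz. By Ekeland's variational principle, for each $\alpha>0$ there are $\omega$ and $J\in\partial S(\omega)$ with $\|J^T(S(\omega)-\bar x)\|\le\alpha$. For every $x\in\mathcal M$, the error bound then gives
$$\frac\mu\Lambda\|S(\omega)-x\|\le\mu\|\omega-\omega_x\|\le\|J^T(x-\bar x)\|+\alpha .$$
Set $x=X$ and take $L^2$ norms. On the left, $\mathbb E\|S(\omega)-X\|^2\ge\operatorname{tr}\Sigma$. On the right, $\operatorname{tr}(J^T\Sigma J)\le\Lambda^2\sum_{i\le K}\lambda_i$, since $J$ has rank at most $K$ and norm at most $\Lambda$. Let $\alpha\to0$.

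(ii) Apply the error bound for the target $x$ at the point $\omega_{\tilde x}$. Together with the Lipschitz bound on $S$, this gives
$$\Lambda^{-1}\|x-\tilde x\|\le\|\omega_x-\omega_{\tilde x}\|\le(\Lambda/\mu)\|x-\tilde x\|.$$
So the largest and smallest distances between the $N$ codes have ratio at most $\Delta\Lambda^2/\mu$. Comparing volumes of balls yields $N\le(1+2\Delta\Lambda^2/\mu)^K$. ∎

### A.4 Proof of Theorem 5: RED without Regularization

*Necessity.* Suppose that (2) holds and that $S$ is $\Lambda$-Lipschitz. If $D_a$ had a nonzero kernel vector $c$, then $(\omega_x,c^*+c)$ would be stationary, contradicting (2). So $\sigma_a>0$.

Next take $\omega=\omega_{\tilde x}$, and let $c$ minimize $F(\omega,\cdot)$. Then $g_c=0$ and $\|g_\omega\|\le\Lambda\|(I-P)(x-\tilde x)\|$. By (2), $\|g_\omega\|\ge\mu\|x-\tilde x\|/\Lambda$. Hence $\theta\ge\mu/\Lambda^2$.

*Sufficiency.* The unit secants of $(I-P)\mathcal M$ have the form $t(I-P)v$, with $v\in V$ and $1\le t\le1/\theta$. By symmetry and Jensen's inequality, their Gaussian width is at most $\sqrt H/\theta$.

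Apply Theorem 1 to this set inside $\operatorname{range}(D_a)^\perp$. As its complexity, take the smaller of $H/\theta^2$ and the dimension of that space. We obtain a $\Lambda$-Lipschitz generator $S^\perp$, with $1\le\Lambda\le C_\gamma$, and codes $\omega_x$. Its latent dimension is as claimed, and its value of $\kappa$ is at most ours.

Since $\theta\|x-\tilde x\|\le\Lambda\|\omega_x-\omega_{\tilde x}\|$, the map $\omega_x\mapsto Px$ is well defined and $\Lambda/\theta$-Lipschitz. By Kirszbraun's theorem, it extends to a map $Z:\mathbb R^K\to\operatorname{range}(D_a)$ with the same constant. Set $S=S^\perp+Z$.

Let $p=Z(\omega)-Px+D_a(c-c^*)$, which lies in $\operatorname{range}(D_a)$. Every subgradient of $F$ has the form
$$g_c=D_a^Tp,\qquad g_\omega=g^\perp+J^Tp,$$
where $g^\perp$ is a subgradient of the loss of $S^\perp$ for the target $(I-P)x$, and $\|J\|\le\Lambda/\theta$. Therefore
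$$\|p\|\le\frac{\|g_c\|}{\sigma_a},\qquad\|\omega-\omega_x\|\le2\kappa\Big(\|g_\omega\|+\frac\Lambda\theta\|p\|\Big),\qquad\sigma_a\|c-c^*\|\le\|p\|+\frac\Lambda\theta\|\omega-\omega_x\| .$$
Substituting each inequality into the next gives (2) with the stated $\mu$.

Step 1 of Algorithm 1 makes $p=0$. Step 2 is then a subgradient step for $S^\perp$, and Theorem 1(ii) gives the rate. ∎

### A.5 Proof of Theorem 6: Block-Sparse Case

Let $V_a$ be the set of unit vectors in $\mathcal D-\mathcal D$. By (14), its Gaussian width is at most $\sqrt{2s}+2\sqrt{\log q}\le4\sqrt H$. We may therefore build $S$ as in Section A.1 with $V'=V\cup V_a$. We keep the notation of that section.

*Effect of the signal error on the attack.* For $v\in V_a$,
$$\langle S(\omega)-x,v\rangle=a_0\langle w_0-Ax,Av\rangle+\sum_{j=1}^ma_j\big\langle T_j(w_j,w_{j-1})-(A_jx,\ell_jx),\ (A_jv,\ell_jv)\big\rangle.\tag{15}$$
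The first term is at most $2a_0r_0$ in absolute value. In the $j$th inner product of the sum, we treat the two parts of $T_j$ separately.

- Lemma 7 gives $|\langle A_ju,A_jv\rangle|\le\nu+\epsilon_j$ for $u\in V$. By (4) and Lemma 8(c), the first $n_j$ coordinates contribute at most $C_\gamma(\nu+\epsilon_j)r_j$.
- The map $T_j$ is $C_\gamma$-Lipschitz and $|\ell_jv|\le\epsilon_j$. So the last coordinate contributes at most $C_\gamma\epsilon_j(r_j+r_{j-1})$.

By (3), $\sum_ja_j\epsilon_j\le a_0^{1/4}\sum_ja_j^{3/4}\le Ca_0^{1/4}$ and $\max_jr_j\le a_0^{-\gamma}\|\omega-Ex\|_\star$. Hence
$$|\langle S(\omega)-x,v\rangle|\le C_\gamma(\nu+a_0^{1/4})\,a_0^{-\gamma}\,\|\omega-Ex\|_\star.\tag{16}$$

Put $\Delta^t=\delta-\delta^t\in\mathcal D-\mathcal D$. Since $\delta$ is a candidate in step 1, we have $\|x-S(\omega^t)+\Delta^t\|\le\|x-S(\omega^t)\|$. Equivalently,
$$\|\Delta^t\|^2\le2\langle S(\omega^t)-x,\Delta^t\rangle.\tag{17}$$
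So $\|\Delta^t\|$ is at most twice the right side of (16), evaluated at $\omega^t$.

*Effect of the attack error on the signal.* For $v\in V_a$, Lemma 7 gives $\|(A_jv,\ell_jv)\|\le2$. The gradient of (15) with respect to $w_j$ therefore has norm at most $C_\gamma a_j$, because $a_{j+1}\le\bar\Gamma a_j$. Thus $\|J^Tv\|_\star\le C_\gamma$ for almost every Jacobian $J$ of $S$, and hence for every $J\in\partial S(\omega)$.

*Contraction.* Step 2 reads $\omega^{t+1}=\omega^t-g+J_t^T\Delta^t$, with $g\in\partial f_x(\omega^t)$. By (13) and the two bounds above,
$$\|\omega^{t+1}-Ex\|_\star\le\Big(\tfrac12+C_\gamma\big(\nu a_0^{-\gamma}+a_0^{1/4-\gamma}\big)\Big)\|\omega^t-Ex\|_\star .$$
We have $H/n\le a_0\le C_\gamma H/n$ and $\gamma\le1/8$. So the hypotheses on $n$ and $\nu$, with suitable constants, make this factor at most $3/4$.

By (12), $\|\omega^t-Ex\|\le\kappa(3/4)^t\|\omega^0-Ex\|$. The stated bound follows because $S$ is $C_\gamma$-Lipschitz and, by (17), $\|\Delta^t\|\le2\|S(\omega^t)-x\|$.

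Finally, the range of the selected block contains $\delta^t$, so its distance to $\delta$ is at most $\|\Delta^t\|$. This proves the last claim. ∎
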